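# Scaled PCA: A Short Proof of the Factor Estimation Rates, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a corrected form of the main theorem of Huang, Jiang, Li, Tong, and Zhou (2022) on scaled principal component analysis (sPCA), with $N$ predictors, $T$ periods, and factors of strength $N^\nu$. To their assumptions I add a rank condition on the scaled loadings and two-sided bounds on the sample variance of the target's error. If $N^{1-\nu}/T^2\to0$, the sPCA factor error then has exact order $N^{-\nu/2}+T^{-1}+N^{1-\nu}/T^2$, even under the best rotation. The proof of this rate uses no random matrix theory. Their PCA claims are proved for the conventional rotation. The theorem is false as printed, in two respects. The sPCA claim can fail without the rank condition. Also, under their assumptions, inconsistency of the PCA for every rotation is governed by $N^{1-2\nu}/T$, not by $N^{1-\nu}/T$.

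JEL codes: C22, C38, C53

Keywords: PCA, Scaled PCA, Weak Factors, Dimension Reduction

## 1 Introduction

Principal component analysis (PCA) is the standard way to estimate latent factors from many predictors, but it loses accuracy when few predictors load on the factors. Huang, Jiang, Li, Tong, and Zhou (2022), hereafter HJLTZ, respond by multiplying each predictor by its predictive slope before extracting components. Their main theorem, Proposition 1 of their paper, gives the error rates of this scaled PCA (sPCA) and of the PCA.

The technical obstacle is that each slope depends on the noise it multiplies. The route indicated by HJLTZ approximates the slopes by their limits, treats the scaled panel as a new factor model, and uses bounds on the largest eigenvalue of a random matrix. This paper instead keeps each slope together with its predictor. Their product is the projection of the target on that predictor. Up to a scalar, the sPCA matrix is therefore a sum of conditionally independent rank-one matrices of norm at most one.

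The proof then has two parts. First, the factor error is comparable to one off-diagonal block of this sum. Second, the size of the block follows from its mean and variance. One lemma on a single predictor and a one-line variance bound give the upper rate. Two further moment calculations show that no rotation improves it. The sPCA argument needs no eigenvalue limits, no analysis of a rotation matrix, and no random matrix theory.

I do not prove the theorem exactly as printed, because two of its assertions are false. Section 2.3.1 gives counterexamples to both. The sPCA assertion is repaired by a rank condition, and the PCA inconsistency assertion by either fixing the rotation or changing the threshold.

The paper draws on several earlier ideas. The simplest earlier proof of the PCA upper bound that I know is that of Bai and Ng (2023), and I reuse it. Gao and Tsay (2023) treat scaled predictors as fitted values in a dynamic extension of the sPCA. Lemma 1 is a form of the Davis and Kahan (1970) argument, and Lemma 2 is a variance calculation of the kind used by Bai and Saranadasa (1996). That homoskedastic noise only shifts the expected spectrum goes back at least to Connor and Korajczyk (1986). Cai and Zhang (2018) and Lyu and Yuan (2026) combine this fact with off-diagonal perturbation bounds, and the upper rate in Proposition 2 is known from such work for sub-Gaussian noise. Hounyo and Li (2026) also note that homoskedastic errors are an exception to the failure of the PCA. The contribution here is the treatment of the sPCA. The version of HJLTZ that I used omits the proofs, so my comparison is with the route described in its text.

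Section 2 states the model and results, and Section 3 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 sPCA Method

For $i\le N$ and $t\le T$, the model is

$$X_{it}=\mu_i+\lambda_i'f_t+e_{it},\qquad y_{t+h}=\alpha+\beta^{\star\prime}f_t+\epsilon_{t+h},$$

where $f_t=(g_t',h_t')'$ has any fixed dimension $r$ and $\beta^\star=(\beta',0')'$. Stack the observations over $t$ into $X_i,e_i,y,\epsilon$, and the $T\times r$ matrix $F$. Stack the loadings into the $N\times r$ matrix $\Lambda$. A dot denotes removal of the time average. The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$.

The PCA factors are $\sqrt T$ times the $r$ leading orthonormal eigenvectors of $\sum_i\dot X_i\dot X_i'$. The sPCA replaces $\dot X_i$ by $\widehat\gamma_i\dot X_i$, where $\widehat\gamma_i=\dot X_i'\dot y/\|\dot X_i\|^2$. This product is the same whether or not the predictor is standardized. Put

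$$x_i=\dot X_i/\|\dot X_i\|,\qquad u=\dot y/\|\dot y\|,\qquad \rho_i=u'x_i,$$

with $0/0=0$. Then $\widehat\gamma_i\dot X_i=\|\dot y\|\rho_ix_i$, so the sPCA factors are $\sqrt T$ times the $r$ leading eigenvectors of

$$\sum_{i=1}^N\rho_i^2\,x_ix_i'.\tag{1}$$

For either estimator $\widehat F$, define

$$\delta(R)=T^{-1/2}\|\widehat F-\dot FR'\|,\qquad d=\min_R\delta(R).$$

The minimum over $r\times r$ matrices is attained by least squares, and the minimizer is invertible whenever $d<1$. The conventional rotation for the PCA (Bai, 2003) is

$$R_{\rm PCA}'=\Lambda'\Lambda\,\dot F'\widehat F^{\rm PCA}\,\Theta^{-1},\tag{2}$$

where the diagonal matrix $\Theta$ contains the $r$ largest eigenvalues of $\sum_i\dot X_i\dot X_i'$.

### 2.2 Assumptions

Throughout, $N,T\to\infty$, and $c,C$ are positive constants whose values may change. "With probability approaching one" is abbreviated w.p.a.1. As in HJLTZ, $a\asymp_p b$ means $cb\le a\le Cb$ w.p.a.1.

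**Assumption 1:** $\sup_t\mathbb E\|f_t\|^4\le C$, and $\dot F'\dot F/T\to_p\Sigma_F$, a positive definite matrix.

**Assumption 2:** $\sup_i\mathbb E\|\lambda_i\|^4\le C$. For some $\nu\in(0,1]$, the set $\mathcal I=\{i:\lambda_i\ne0\}$ has size $|\mathcal I|\asymp N^\nu$, and $\Lambda'\Lambda/N^\nu\to_p\Sigma_\Lambda$, a positive definite matrix.

**Assumption 3:** $e_{it}=\sigma_ie^*_{it}$ with constants $c\le\sigma_i\le C$. The $e_{it}^*$ are i.i.d. from a fixed law with mean zero, variance one, and finite eighth moment.

**Assumption 4:** The loadings, factors, and idiosyncratic errors form three independent families.

**Assumption 5:** The sequence $\{\epsilon_t\}$ is independent of those families, $\sup_t\mathbb E\epsilon_t^4\le C$, and $\mathbb E(\epsilon_{t+k}\mid g_s,\epsilon_s,\ s\le t)=0$ for $k\ge1$.

These are the assumptions of HJLTZ, with two conventions made explicit. The law of $e^*_{it}$ is normalized, and Assumption 1 refers to the demeaned factors, since demeaning would erase a constant factor.

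The sPCA results use one more assumption. Let $\gamma_i=\lambda_i'\Sigma_F\beta^\star/(\lambda_i'\Sigma_F\lambda_i+\sigma_i^2)$ be the population slope.

**Assumption 6:** W.p.a.1, (i) $N^{-\nu}\sum_i\gamma_i^2\lambda_i\lambda_i'\succeq cI_r$, and (ii) $c\le\|\dot\epsilon\|^2/T\le C$.

Part (i) says that scaling removes no factor. It is implicit in Proposition 3 of HJLTZ, which inverts the corresponding matrix.

### 2.3 Asymptotic Estimation Performance

**Proposition 1.** *Let Assumptions 1–5 hold.*

1. *If Assumption 6 holds and $N^{1-\nu}/T^2\to0$, then*
$$d_{\rm sPCA}\asymp_p N^{-\nu/2}+T^{-1}+\frac{N^{1-\nu}}{T^2}.$$

2. *Consider the PCA with the rotation (2).*

   *(a) If $N^{1-\nu}/T\ge c$, then $\delta(R_{\rm PCA})\ge c^*$ w.p.a.1 for some $c^*>0$.*

   *(b) If $N^{1-\nu}/T\to0$, then $R_{\rm PCA}$ is invertible w.p.a.1 and*
$$\delta(R_{\rm PCA})\asymp_pN^{-\nu/2}+\frac{N^{1-\nu}}T.$$

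Three comments relate this to the original. First, HJLTZ assert the rate in part 1 for some invertible rotation. Here the least-squares rotation attains it, and the lower bound holds for all rotations.

Second, Assumption 6(ii) serves only this stronger lower bound and the fixed constants in $\asymp_p$. Write $\Delta$ for the rate in part 1. The proof that $d_{\rm sPCA}\le C\Delta$ uses only the upper inequality in 6(ii). Multiplying the least-squares rotation by $1+\Delta$ gives $\delta^2=d^2+\Delta^2(r-d^2)\asymp_p\Delta^2$, which is the original two-sided claim. Assumption 5 already gives $\|\dot\epsilon\|^2/T=O_p(1)$, so $d_{\rm sPCA}=O_p(\Delta)$ holds without 6(ii).

Third, part 2(b) is the original claim, whereas HJLTZ assert part 2(a), with positive probability, for every invertible rotation.

#### 2.3.1 Two Corrections

The next result gives the threshold for inconsistency under every rotation.

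**Proposition 2.** *Let Assumptions 1–5 hold.*

*(a) If $N^{1-2\nu}/T\ge c$, then $1/d_{\rm PCA}=O_p(1)$. In particular, for some $c^*>0$ and all large $N,T$, with probability at least $1/2$ every rotation has $\delta(R)\ge c^*$.*

*(b) If $N^{1-2\nu}/T\to0$, then $d_{\rm PCA}\asymp_pN^{-\nu/2}+(N^{1-2\nu}/T)^{1/2}$.*

Take $\nu=3/4$ and $T=\lfloor N^{1/4}\rfloor$. Then $N^{1-\nu}/T\ge1$, yet $d_{\rm PCA}\asymp_pN^{-3/8}$. This refutes the printed part 2(a).

The printed part 1 fails without Assumption 6(i). Let $g_t,h_t,\epsilon_t,e_{it}$ be independent standard normal variables, and let $y_{t+h}=g_t+\epsilon_{t+h}$. Set $X_{it}=g_t+e_{it}$ for odd $i$ and $X_{it}=h_t+e_{it}$ for even $i$, and let $N/T\to0$. Assumptions 1–5 hold with $r=2$ and $\nu=1$, and $N^{1-\nu}/T^2\to0$.

Let $A$ be the matrix (1), and let $v$ be the demeaned series $h_t$ scaled to unit length. For each $i$, one of $\rho_i$ and $v'x_i$ is the correlation of two independent normal samples, with mean square $1/(T-1)$. Hence $\mathbb E\,v'Av\le N/(T-1)\to0$. On the other hand, $\rho_1$, $\rho_3$, and $x_1'x_3$ all tend to $1/2$ in probability. The terms $i=1,3$ alone therefore make the second eigenvalue $\theta_2$ of $A$ at least $1/8-o_p(1)$. Since $v'Av\ge\theta_2\|\widehat F'v\|^2/T$, the vector $v$ is asymptotically orthogonal to the estimated factors. By (A.3) below, $d_{\rm sPCA}\ge1-o_p(1)$.

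#### 2.3.2 Conditions for Dominance

**Proposition 3.** *Let Assumptions 1–6 hold and $N^{1-\nu}/T^2\to0$.*

*(a) If $\nu<1$ and $N^{1-\nu/2}/T\to\infty$, then $d_{\rm sPCA}/\delta(R_{\rm PCA})\to_p0$.*

*(b) $d_{\rm sPCA}/d_{\rm PCA}\to_p0$ if and only if $N^{1-\nu}/T\to\infty$ and $N/T^3\to0$.*

For weak factors, part (a) is the rate comparison from which HJLTZ infer that the sPCA forecasts better. A regression on all the estimated factors depends only on their span, however, and the comparison of spans is part (b). I make no claim about the ranking of forecast errors.

## 3 Conclusion

Writing the sPCA matrix as (1) reduces its analysis to moments of bounded independent terms. Under Assumptions 1–6 and $N^{1-\nu}/T^2\to0$, the sPCA rate of HJLTZ is exact, and no rotation improves it. Under Assumptions 1–5, their PCA claims hold for the conventional rotation, while the PCA factor space is consistent precisely when $N^{1-2\nu}/T\to0$.

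## Appendix: Proofs

### A.1 Preliminaries

Write $n=N^\nu$. In probability,

$$\dot F'\dot F/T\to\Sigma_F,\quad \Lambda'\Lambda/n\to\Sigma_\Lambda,\quad \dot F'\epsilon/T\to0,\quad \max_t\|\dot f_t\|/\sqrt T\to0.\tag{A.1}$$

The third limit holds because the $\epsilon_t$ are centered, uncorrelated, of bounded variance, and independent of $F$. The fourth follows from $\mathbb E\max_t\|f_t\|^4\le CT$.

Condition on $(\Lambda,F,\epsilon)$, which leaves the law of the $e_{it}$ unchanged. On events of probability tending to one, the limits (A.1) are uniform and the bounds of Assumption 6, when imposed, hold. It therefore suffices to treat $(\Lambda,F,\epsilon)$ as a deterministic sequence with these properties. Then $u$ is fixed and the predictors are independent.

Write $|\xi|_k=(\mathbb E|\xi|^k)^{1/k}$. For i.i.d. centered $\xi_t$ and $2\le k\le8$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

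$$\Big|\sum_tv_t\xi_t\Big|_k\le C\|v\|\,|\xi_1|_k.\tag{A.2}$$

Let $H$ be the space of vectors in $\mathbb R^T$ whose entries sum to zero. Let the columns of $U$ be an orthonormal basis for the span of $\dot F$. Put $P=UU'$, and let $Q$ project onto the orthogonal complement of that span in $H$.

Below, $A$ denotes the matrix defining either estimator. In both cases $U'AU$ is positive definite w.p.a.1. The $r$ leading eigenvalues are then positive, so the columns of $\widehat U=\widehat F/\sqrt T$ lie in $H$. With $\widehat P=\widehat U\widehat U'$,

$$d^2=\|Q\widehat U\|^2=r-\operatorname{tr}(P\widehat P)=\|(I-\widehat P)U\|^2.\tag{A.3}$$

**Lemma 1.** *Let $\widehat U$ contain the $r$ leading eigenvectors of a symmetric operator $B$ on $H$. Then $\|QBU\|\le2\|B\|_{\rm op}\,d$. Suppose also that $G$ is symmetric, $QG=0$, $U'GU\succeq LI_r$, and $\|B-G\|_{\rm op}\le L/4$, where $L>0$. Then $d\le2\|QBU\|/L$.*

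*Proof.* As $\widehat P$ commutes with $B$, we have $QBU=Q\widehat PBU+QB(I-\widehat P)U$. This and (A.3) give the first claim.

For the second, $\|QBQ\|_{\rm op}\le L/4$. By the minimax principle, each leading eigenpair $(\theta,\widehat u)$ has $\theta\ge3L/4$. The identity $\theta Q\widehat u=QBQ\widehat u+QBP\widehat u$ thus gives $(L/2)\|Q\widehat u\|\le\|QBP\widehat u\|$. Square and sum over the $r$ eigenvectors. ∎

**Lemma 2.** *Let $Y_i$ be independent random matrices of a common size. Put $\xi_i=Y_i-\mathbb EY_i$, $\mu=\sum_i\mathbb EY_i$, and $w=\sum_i\mathbb E\|\xi_i\|^2$. If*

$$\sum_i\operatorname{Var}(\|\xi_i\|^2)=o(w^2),\qquad \kappa:=\sup_{\|M\|=1}\sum_i\mathbb E\langle\xi_i,M\rangle^2=o(w),$$

*then $\|\sum_iY_i\|^2=(1+o_p(1))(\|\mu\|^2+w)$.*

*Proof.* The difference $\|\sum_iY_i\|^2-\|\mu\|^2-w$ equals

$$2\sum_i\langle\mu,\xi_i\rangle+\sum_i\big(\|\xi_i\|^2-\mathbb E\|\xi_i\|^2\big)+2\sum_{i<j}\langle\xi_i,\xi_j\rangle.$$

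Within each sum the terms are centered and uncorrelated. The three second moments are at most $4\kappa\|\mu\|^2$, $o(w^2)$, and $4\kappa w$. Apply Chebyshev's inequality. ∎

### A.2 Proof of Proposition 1, Part 1

Let $A$ be the matrix (1), and recall that $N/T^2=o(n)$. Define

$$s_i^2=\|\dot F\lambda_i\|^2+(T-1)\sigma_i^2,\qquad a_i=\dot F\lambda_i/s_i,\qquad \tau_i=\sigma_i/s_i,\qquad \bar\rho_i=u'a_i,$$

$$z_i=\dot X_i/s_i=a_i+\tau_i\dot e_i^*,\qquad \omega_i=\|z_i\|^2-1.$$

Thus $\|a_i\|^2+(T-1)\tau_i^2=1$, and $a_i=0$ for $i\notin\mathcal I$. I drop the index $i$ when treating one predictor.

**Lemma 3.** *Uniformly in $i$ and in nonrandom $v,q\in H$ of norm at most one with $Pq=0$,*

$$|\omega|_4+|v'(x-a)|_4\le CT^{-1/2},\tag{A.4}$$

$$\big|\rho^2(v'x)(q'x)-\bar\rho^2(v'a)\,\tau q'e^*\big|_2\le C/T.\tag{A.5}$$

*Proof.* The bound on $\omega$ follows by applying (A.2) to each term of

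$$\omega=2\tau a'e^*+\tau^2(\|e^*\|^2-T)-\tau^2\big((\mathbf 1'e^*)^2/T-1\big).$$

Since $x-z=(1-\|z\|)x$ and $|1-\|z\||\le|\omega|$, we have $|v'(x-z)|\le|\omega||v'x|$. Together with $v'(z-a)=\tau v'e^*$, this proves (A.4). The variable in (A.5) equals

$$(\rho^2v'x-\bar\rho^2v'a)\,q'x+\bar\rho^2(v'a)\,q'(x-z).$$

Its absolute value is at most $\big(2|u'(x-a)|+|v'(x-a)|+|\omega|\big)|q'x|$. Because $q'a=0$, (A.4) bounds both factors by $CT^{-1/2}$ in $L^4$. ∎

**Step 1: The signal.** Put $G=\sum_i\bar\rho_i^2a_ia_i'$, so that $QG=0$ and $\|G\|_{\rm op}\le Cn$. We have $\bar\rho_ia_i=\tilde\gamma_i\dot F\lambda_i/\|\dot y\|$, where $\tilde\gamma_i=\lambda_i'\dot F'\dot y/s_i^2$. By (A.1), $\dot F'\dot y/T\to\Sigma_F\beta^\star$, which is nonzero by Assumption 6(i). Also, uniformly in $i$,

$$s_i^2/T=(1+o(1))(\lambda_i'\Sigma_F\lambda_i+\sigma_i^2)\asymp1+\|\lambda_i\|^2.$$

Hence $\gamma_i\lambda_i$ is bounded and $\tilde\gamma_i\lambda_i-\gamma_i\lambda_i\to0$, both uniformly. Since $|\mathcal I|\le Cn$ and $\|\dot y\|^2\le CT$, Assumption 6(i) gives $U'GU\succeq cnI_r$.

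**Step 2: The upper rate.** For $i\notin\mathcal I$, (A.4) shows that $\mathbb E\rho_i^4$ and $\|\mathbb E\rho_i^2x_ix_i'\|_{\rm op}$ are at most $C/T^2$. For $i\in\mathcal I$, (A.4) and (A.5) give, respectively,

$$\|\mathbb E\rho_i^2x_ix_i'-\bar\rho_i^2a_ia_i'\|_{\rm op}\le CT^{-1/2},\qquad \|Q\,\mathbb E\rho_i^2x_ix_i'\|_{\rm op}\le C/T.$$

Summing over $i$ yields $\|\mathbb EA-G\|_{\rm op}=o(n)$ and

$$\|\mu\|\le C(n/T+N/T^2),\qquad\text{where }\mu=Q(\mathbb EA)U.\tag{A.6}$$

By independence,

$$\mathbb E\|A-\mathbb EA\|^2\le\sum_i\mathbb E\rho_i^4\le|\mathcal I|+CN/T^2\le Cn.\tag{A.7}$$

Thus $\|A-G\|_{\rm op}=o_p(n)$, and Lemma 1 gives

$$d\asymp_p\frac{\|QAU\|}{n}=O_p\Big(n^{-1/2}+\frac1T+\frac N{nT^2}\Big).\tag{A.8}$$

This proves consistency at the stated rate. The remaining steps supply the fixed constants and the lower bound.

**Step 3: The variance is of order $n$.** Step 1 gives $\sum_{i\in\mathcal I}\bar\rho_i^2\ge\operatorname{tr}G\ge cn$. As $\bar\rho_i^2\le1$, a fixed positive fraction of $\mathcal I$ has $\bar\rho_i^2\ge c$. As $\sum_i\|\lambda_i\|^2\le Cn$, at least half of these indices have $\|\lambda_i\|\le C$. There is therefore a set $\mathcal K\subset\mathcal I$ with $|\mathcal K|\ge cn$ on which

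$$\|a_i\|^2\ge\bar\rho_i^2\ge c,\qquad 1-\|a_i\|^2=(T-1)\tau_i^2\ge c.\tag{A.9}$$

Apply Lemma 2 to $Y_i=\rho_i^2Qx_ix_i'U$, whose sum is $QAU$. For $i\in\mathcal K$ we have $\|\mathbb EY_i\|\le C/T$, and (A.4) gives

$$\mathbb E\|Y_i\|^2=\mathbb E\big[\rho_i^4\|U'x_i\|^2(1-\|U'x_i\|^2)\big]=\bar\rho_i^4\|a_i\|^2(1-\|a_i\|^2)+O(T^{-1/2})\ge c.$$

With (A.7), this shows $w\asymp n$. Since $\|\xi_i\|\le2$, we have $\sum_i\operatorname{Var}(\|\xi_i\|^2)\le4w$.

For $\|M\|=1$, bound $\langle Y_i,M\rangle^2$ by $\|M'Qx_i\|^2$ on $\mathcal I$ and by $\rho_i^4$ elsewhere. Then (A.4) gives $\kappa\le C(n/T+N/T^2)=o(w)$. Consequently

$$\|QAU\|\asymp_p\sqrt n+\|\mu\|.\tag{A.10}$$

**Step 4: The bound (A.6) is attained.** Take $p=Pu$ and $q=Qu$. Since $\bar\rho_i=p'a_i$, (A.9) gives $\|p\|\ge c$. By (A.1) and Assumption 6(ii),

$$\|q\|^2=\frac{\|\dot\epsilon\|^2-o(T)}{\|\dot y\|^2}\ge c,\qquad \max_t|p_t|\le\frac{C\max_t\|\dot f_t\|}{\sqrt T}\to0.$$

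For each predictor put

$$\pi=(u'x)^2(p'x)(q'x),\qquad \Pi=(u'z)^2(p'z)(q'z)=(1+\omega)^2\pi.$$

Then $\|\mu\|\ge q'(\mathbb EA)p=\sum_i\mathbb E\pi_i$. I compare $\pi$ with the polynomial $\Pi$.

*Case $i\in\mathcal I$.* Expanding in $\tau$, and using $p'q=0$ and $u'q=\|q\|^2$, gives

$$\mathbb E\Pi=2\bar\rho^2\tau^2\|q\|^2+O(T^{-3/2}).$$

Next, $\Pi-\pi=2\omega\pi+\omega^2\pi$, and $|\mathbb E\omega^2\pi|\le|\omega|_4^2|q'x|_2\le CT^{-3/2}$. Moreover,

$$\mathbb E(\omega\,q'e^*)=2\tau a'q+\tau^2(1-1/T)\,\mathbb E[(e_{it}^*)^3]\,\mathbf 1'q=0,$$

so (A.5) with $v=p$ gives $|\mathbb E\omega\pi|\le CT^{-3/2}$. Thus $\mathbb E\pi=2\bar\rho^2\tau^2\|q\|^2+O(T^{-3/2})$. By (A.9), $\sum_{i\in\mathcal I}\mathbb E\pi_i\ge cn/T$.

*Case $i\notin\mathcal I$.* Here $z=\tau\dot e^*$ and $\tau^2=1/(T-1)$, so

$$\mathbb E\Pi=\tau^4\Big(2\|p\|^2\|q\|^2+\big(\mathbb E[(e_{it}^*)^4]-3\big)\sum_tu_t^2p_tq_t\Big)\ge c/T^2,$$

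because the last sum is at most $\max_t|p_t|$ in absolute value. If $\|z\|^2\ge1/4$, then $|\pi-\Pi|\le C|\omega\Pi|$, and $\mathbb E|\omega\Pi|\le|\omega|_2|\Pi|_2\le CT^{-5/2}$ by (A.2). If $\|z\|^2<1/4$, then $|\pi-\Pi|\le1$.

The latter event has probability at most $e^{-cT}$. Indeed, Bessel's inequality gives $\|\dot e^*\|^2\ge\sum_{k\le T/2}(e^*_{2k}-e^*_{2k-1})^2/2$. The summands are i.i.d. and nonnegative with mean one, so Chernoff's bound applies to their lower tail. Hence $\mathbb E\pi\ge c/T^2$.

The two cases give $\|\mu\|\ge cn/T+c(N-|\mathcal I|)/T^2$. As $|\mathcal I|\le Cn$, this and (A.6) show $\|\mu\|\asymp n/T+N/T^2$. Part 1 follows from (A.8) and (A.10). ∎

### A.3 Proof of Proposition 1, Part 2

Now let $A=\sum_i\dot X_i\dot X_i'$, let $\mathbf e=(e_1,\dots,e_N)$, and put $S=nT+N$. Then

$$A=G+D+\dot{\mathbf e}\dot{\mathbf e}',\qquad G=\dot F\Lambda'\Lambda\dot F',\qquad D=\dot{\mathbf e}\Lambda\dot F'+\dot F\Lambda'\dot{\mathbf e}'.$$

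I use the classical theorem of Yin, Bai, and Krishnaiah (1988). If a $k\times k$ matrix has i.i.d. entries from a fixed law with mean zero, variance one, and finite fourth moment, then its operator norm is $(2+o_p(1))\sqrt k$. Embedding $(e^*_{it})$ in such a matrix with $k=\max(N,T)$ gives the first of the following bounds, all valid w.p.a.1:

$$\|\dot{\mathbf e}\|_{\rm op}^2\le C(N+T),\qquad \|D\|_{\rm op}\le C\sqrt n\,T,\qquad \|\dot{\mathbf e}'U\|^2\ge cN.\tag{A.11}$$

The other two follow from (A.2) and Chebyshev's inequality. Indeed, $\|\mathbf e\Lambda\|^2$ is a sum of $T$ independent terms of $L^2$ norm at most $Cn$. Likewise, $\|\dot{\mathbf e}'U\|^2$ is a sum of $N$ independent terms with means $r\sigma_i^2$ and bounded variances.

**Upper bound.** Since $A\succeq G+D$, the leading eigenvalues satisfy $cnT\le\theta_r\le\theta_1\le CS$. As in Bai and Ng (2023),

$$\delta:=\delta(R_{\rm PCA})=\|(A-G)\widehat U\Theta^{-1}\|\le C\Big(n^{-1/2}+\frac N{nT}\Big).$$

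In case (b) this tends to zero, which forces $R_{\rm PCA}$ to be invertible.

**First lower bound.** Apply Lemma 2 to $Y_i=Qe_i\dot X_i'U$, which has mean $\sigma_i^2QU=0$. Put $W_i=\|U'\dot X_i\|^2$ and $\ell_i=\mathbb EW_i=\|\dot F\lambda_i\|^2+r\sigma_i^2$, so that $\sum_i\ell_i\asymp S$. By (A.2),

$$\big|\,\|Qe_i\|^2-T\sigma_i^2\big|_4\le C\sqrt T,\qquad |W_i-\ell_i|_4\le C\sqrt{\ell_i}.$$

Hence $\|Y_i\|^2=\|Qe_i\|^2W_i$ is within $C\sqrt T\ell_i$ of $T\sigma_i^2W_i$ in $L^2$. It follows that $w\asymp TS$ and

$$\sum_i\operatorname{Var}(\|Y_i\|^2)\le C(T^2S+TS^2)=o(w^2).$$

For $\|M\|=1$, we have $\mathbb E\langle Y_i,M\rangle^2\le\mathbb E(\|M'Qe_i\|^2W_i)\le C\ell_i$, so $\kappa\le CS=o(w)$. Therefore, for any relative growth of $N$ and $T$,

$$\|QAU\|\asymp_p\sqrt{TS}.\tag{A.12}$$

In case (b), Lemma 1 now gives $\delta\ge d\ge c\sqrt{T/S}\ge cn^{-1/2}$.

**Second lower bound.** Suppose $N\ge C_1\sqrt n\,T$ for a large constant $C_1$. If $d$ is below a small constant $c_0$, then (A.3) and (A.11) give

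$$\|\dot{\mathbf e}'\widehat U\|\ge\|\dot{\mathbf e}'\widehat PU\|\ge\|\dot{\mathbf e}'U\|-\|\dot{\mathbf e}\|_{\rm op}\,d\ge c\sqrt N.$$

Hence $\sqrt r\,\theta_1\delta\ge\operatorname{tr}\big(\widehat U'(A-G)\widehat U\big)\ge cN-C\sqrt n\,T\ge cN/2$. If instead $d\ge c_0$, then $\delta\ge c_0$. Either way, w.p.a.1,

$$\delta\ge cN/S.\tag{A.13}$$

This proves (a), where $N\ge C_1\sqrt n\,T$ eventually. It also completes (b), because when $N<C_1\sqrt n\,T$ the first lower bound already has the required order. ∎

### A.4 Proof of Proposition 2

Let $m=\sum_i\sigma_i^2$. I first show that

$$\|\mathbf e\mathbf e'-mI\|_{\rm op}=O_p(\sqrt{NT}+T).\tag{A.14}$$

This uses Theorem 1.1 of Vershynin (2011). If $M$ is a fixed $j\times k$ matrix, and the $k\times l$ matrix $V$ has independent centered entries with uniformly bounded moments of order $9/2$, then $\mathbb E\|MV\|_{\rm op}\le C\|M\|_{\rm op}(\sqrt j+\sqrt l)$.

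The diagonal of $\mathbf e\mathbf e'-mI$ has expected squared Frobenius norm at most $CNT$. The off-diagonal part equals $4\mathbb E_Z[Z\mathbf e\mathbf e'(I-Z)]$, where $Z$ is diagonal with independent fair $0$–$1$ entries. Given $Z$, the matrices $Z\mathbf e$ and $\mathbf e'(I-Z)$ are independent. Two applications of the theorem bound the expected operator norm of this part by $C\sqrt T\,\mathbb E\|\mathbf e\|_{\rm op}\le C(\sqrt{NT}+T)$. This proves (A.14).

Keep $A$ and $G$ from Section A.3. On $H$, the operator $B=A-mI$ has the same leading eigenvectors as $A$, and $QBU=QAU$. By (A.11) and (A.14), $\|B-G\|_{\rm op}=O_p(\sqrt{TS})$. The nonzero eigenvalues of $G$ are of order $nT$, and

$$\frac{\sqrt{TS}}{nT}=\Big(\frac1n+\frac N{n^2T}\Big)^{1/2}.$$

In case (b) this ratio tends to zero, so Lemma 1 and (A.12) give $d\asymp_p\sqrt{TS}/(nT)$. In case (a) it is bounded away from zero, so $\|B\|_{\rm op}=O_p(\sqrt{TS})$. The first claim of Lemma 1 and (A.12) then give $1/d=O_p(1)$. ∎

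When $\nu>1/2$, the elementary bound $\mathbb E\|\mathbf e\mathbf e'-mI\|^2\le CNT^2=o(n^2T^2)$ can replace (A.14). The counterexample with $\nu=3/4$ therefore does not depend on Vershynin's theorem.

### A.5 Proof of Proposition 3

Let $\Delta=n^{-1/2}+T^{-1}+N/(nT^2)$, so that $d_{\rm sPCA}\asymp_p\Delta\to0$. In (a), each term of $\Delta$ is $o(N/(nT))$. Thus $\Delta=o(N/S)$, and (A.13) applies.

For (b), put $\Delta_1=n^{-1/2}+\sqrt{N/T}/n$. Proposition 2, applied along subsequences, shows that $d_{\rm PCA}/\min(1,\Delta_1)$ and its reciprocal are both $O_p(1)$. The ratio in (b) therefore vanishes exactly when $\Delta=o(\Delta_1)$. Now $n^{-1/2}=o(\Delta_1)$ exactly when $N/(nT)\to\infty$. In that case $T^{-1}=o(N/(nT^2))$, and the ratio of $N/(nT^2)$ to $\Delta_1$ is of order $(N/T^3)^{1/2}$. ∎
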